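\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\overrightarrow{\partial}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Singular Sets of\\ Directed Subdifferentiable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the singular sets of locally Lipschitz directed subdifferentiable functions. The points where the lineality space of the directional derivative has dimension at most $k$ form an $F_\sigma$ set on countably many $k$-dimensional surfaces which are themselves directed subdifferentiable, and every such set occurs. Such a function can fail to be quasidifferentiable throughout a given set exactly when the set lies on countably many of these surfaces of codimension two. We also characterize the sets on which a directionally differentiable Lipschitz function has no directed subdifferential; from dimension three on, they need not be Borel.
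\end{abstract}

\noindent{\bf Key Words:} directed subdifferential, directional derivatives, quasidifferentiable functions, singular sets, stratification

\noindent{\bf MSC:} 49J52, 26B05, 26B25, 28A05

\section{Introduction}

Baier, Farkhi and Roshchina \cite{BFR} extended the directed subdifferential from delta-convex (DC) and quasidifferentiable (QD) functions to the class of directed subdifferentiable functions, and established its exact calculus in \cite{BFR2}. The class is defined only by the existence and boundedness of iterated directional derivatives. It contains the DC functions and the Lipschitz definable functions.

Each of these two subclasses reproduces itself in its singularities. A DC function is differentiable outside countably many DC surfaces \cite{Zaj79}, and a definable function has a definable stratification (see e.g.\ \cite{BDLS}). We ask whether this survives in the larger class, where neither convexity nor definability is available. The question is tied to another one. The example in \cite{BFR} which separates the new class from the QD functions fails to be QD at one point only. On how large a set can the extension really be needed?

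We answer both questions for locally Lipschitz functions. A directed subdifferentiable function admits a countable stratification by closed pieces of directed subdifferentiable surfaces, and every such stratification comes from a function. In particular, the sets of nondifferentiability are exactly the $F_\sigma$ subsets of countable unions of directed subdifferentiable hypersurfaces. Quasidifferentiability can fail on any countable union of such surfaces of codimension two, and on nothing larger. The same method characterizes the domain of the directed subdifferential of a directionally differentiable function.

The dimensions in these statements agree with the covering results of Zaj\'\i\v cek \cite{Zaj12} and Luiro \cite{Luiro}, which use Lipschitz surfaces and sets with tangents. What is new is the regularity of the surfaces, which turns an estimate into a characterization. We obtain it from an explicit formula for a surface through the singular points that commutes with directional differentiation.

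Section~\ref{sec:prelim} reviews directed subdifferentiability, and Section~\ref{sec:dc} recalls the earlier results on singular sets. In Section~\ref{sec:main} we construct the surfaces and prove the stratification theorem and its converse. Section~\ref{sec:ext} compares the QD, directed subdifferentiable and directionally differentiable functions, and ends with examples showing that the class of surfaces cannot be replaced by the familiar ones.

\section{Directed Subdifferentiability -- a Short Review}\label{sec:prelim}

All maps act between Euclidean spaces and are locally Lipschitz, unless they are only said to be Borel. A property stated without a point is meant to hold at every point. We write $S_{n-1}$ for the unit sphere, $a_+:=\max\{a,0\}$ and
$$
F_{x,t}(y):=\frac{F(x+ty)-F(x)}{t}\qquad(t>0).
$$
The directional derivative $F'(x;\cdot)$ exists iff $F_{x,t}$ converges as $t\downarrow0$, and the convergence is then locally uniform. If the limit is linear, $F$ is differentiable at $x$. A function $f$ is QD at $x$ iff $f'(x;\cdot)$ is a difference of two sublinear functions.

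The directed subdifferential \cite{BFR} of $f:\R^n\to\R$ is the pair $(f'(x;l))_{l=\pm1}$ for $n=1$, and
$$
\dd f(x):=\big(\dd f_l(0),f'(x;l)\big)_{l\in S_{n-1}},\qquad f_l(y):=f'(x;l+y)\quad(y\in l^\perp),
$$
for $n\ge2$. The function is \emph{directed subdifferentiable} at $x$ iff all derivatives in this recursion exist, are continuous in the direction and are uniformly bounded on unit vectors. For locally Lipschitz $f$ only existence is at issue. Maps are treated componentwise. It is convenient to count the steps of the recursion.

\begin{definition}
Every map has \emph{depth} $0$ at $x$. A map $F$ has depth $j+1$ at $x$ iff $F'(x;\cdot)$ exists and has depth $j$ at every point.
\end{definition}

The next lemma is Khan's observation \cite{Khan} that directed subdifferentiability amounts to Nesterov's lexicographic smoothness \cite{Nes}.

\begin{lemma}\label{lem:depth}
A function $f$ is directed subdifferentiable at $x$ iff it has every depth at $x$.
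\end{lemma}
\begin{proof}
Let $h=f'(x;\cdot)$, $l\in S_{n-1}$, $y\perp l$ and $\lambda>0$. Positive homogeneity gives $h'(0;\cdot)=h$ and $h'(\lambda l;sl+y)=sh(l)+f_l'(0;y)$, where either side exists if the other does. Hence $h$ has every depth everywhere iff each $f_l$ has every depth at $0$. Now use induction on $n$.
\end{proof}

\begin{lemma}\label{lem:calc}
\begin{itemize}
\item[(i)] Depth $j$ is preserved by linear combinations and compositions. A map differentiable at $x$ has every depth at $x$.
\item[(ii)] If $u_i(0)=0$, $\sum_i\Lip u_i<\infty$ and all $u_i$ have depth $j\ge1$ at $x$, then so has $\sum_iu_i$, and its directional derivative is $\sum_iu_i'(x;\cdot)$.
\item[(iii)] If $u$ is Lipschitz and $E\ne\emptyset$ is closed, there is a Lipschitz $\tilde u$, smooth outside $E$, with $\|\tilde u-u\|\le\dist(\cdot,E)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow by induction on $j$ from the chain rule for directional derivatives of Lipschitz maps and from dominated convergence.

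For (iii), take a locally finite smooth partition of unity $(\chi_m)_{m\ge1}$ on the complement of $E$, with compact supports. Choose mollifications $u_m$ of $u$ such that $\|u_m-u\|\le\dist(\cdot,E)^2$ and $\|u_m-u\|\,\|\nabla\chi_m\|\le2^{-m}$ on the support of $\chi_m$. Put $\tilde u:=\sum_m\chi_mu_m$ outside $E$ and $\tilde u:=u$ on $E$. This map is continuous, and its derivative outside $E$ is bounded by $\Lip u+1$. Splitting a segment at its first and last points in $E$ shows that $\tilde u$ is Lipschitz.
\end{proof}

We call the passage from $u$ to $\tilde u$ \emph{smoothing outside $E$}. It changes neither the values, nor the directional derivatives, nor the depth at points of $E$.

\begin{definition}
The \emph{lineality space} of a positively homogeneous function $h$ is the subspace
$$
\Lambda(h):=\{v\mid h(y+sv)=h(y)+sh(v)\ \text{ for all } y\in\R^n,\ s\in\R\}.
$$
Where $f'(x;\cdot)$ exists, put $U_f(x):=\Lambda(f'(x;\cdot))$. The \emph{singular sets} of $f$ are
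$$
\Sigma_k(f):=\{x\mid\dim U_f(x)\le k\}\qquad(0\le k<n).
$$
\end{definition}

For convex $f$, the space $U_f(x)$ is the orthogonal complement of $\partial f(x)-\partial f(x)$. For directionally differentiable $f$, the set $\Sigma_{n-1}(f)$ is the set of nondifferentiability.

\begin{remark}\label{rem:codim1}
If $\dim U_f(x)\ge n-1$, then $f'(x;y)=\langle p,y\rangle+c|\langle\nu,y\rangle|$ for some $p,\nu,c$. Thus $f$ is QD and directed subdifferentiable at $x$.
\end{remark}

\begin{definition}
A \emph{surface} of dimension $k<n$ is the graph $M$ of a Lipschitz map $\phi:V\to W$, where $\R^n=V\oplus W$ is an orthogonal splitting and $\dim V=k$. We write points as $x=(z,w)$. The surface is directionally differentiable, directed subdifferentiable or QD at $x=(z,\phi(z))$ iff $\phi$ is so at $z$. Its \emph{tangent cone} $T_xM$ is then the graph of $\phi'(z;\cdot)$. It is a DC surface iff the components of $\phi$ are DC.
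\end{definition}

Surfaces of dimension $0$ are points. By dropping components of $\phi$, a surface with one of these properties everywhere can be enlarged to such a surface of any greater dimension below $n$.

\section{Singular Sets with a Delta-Convex Structure}\label{sec:dc}

Our model is the following theorem.

\begin{theorem}[Zaj\'\i\v cek \cite{Zaj79}]\label{thm:zaj}
A subset of $\R^n$ is contained in $\Sigma_k(f)$ for some convex $f:\R^n\to\R$ iff it can be covered by countably many $k$-dimensional DC surfaces.
\end{theorem}

The covering extends to a DC function $f=p-q$. Indeed, for sublinear $h$ we have $v\in\Lambda(h)$ iff $h(v)+h(-v)=0$, so that $U_{p+q}=U_p\cap U_q\subset U_f$ and $\Sigma_k(f)\subset\Sigma_k(p+q)$. Pavlica \cite{Pav} went on to describe the exact sets of nondifferentiability of convex functions.

Without a DC structure, Zaj\'\i\v cek \cite{Zaj12} obtained coverings by Lipschitz surfaces, for Clarke regular functions and under assumptions on Hadamard directional derivatives. Luiro \cite{Luiro} covered the singular points of directionally differentiable Lipschitz functions by countably many sets with tangent planes of the appropriate dimension. Example~\ref{ex:lip} shows that these necessary conditions are not sufficient.

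The difficulty is to extend a closed piece of a singular set to a whole surface. The usual Lipschitz extensions destroy directional differentiability. For instance, McShane's formula with constant $1$ extends the zero function on $\{0\}\cup\{2^{-m}\mid m\in\N\}$ to the distance function of this set, which has no right derivative at $0$.

\section{Singular Sets without a Delta-Convex Structure}\label{sec:main}

We replace the distance to the singular set by a gauge computed from the function itself. We first explain how a gauge produces a surface, and then construct the gauge.

\subsection{The Surface of a Gauge}

Fix an orthogonal splitting $\R^n=V\oplus W$.

\begin{definition}
A \emph{$K$-gauge} is a $K$-Lipschitz function $\rho:\R^n\to[0,\infty)$ such that
\begin{equation}\label{eq:gauge}
\|w-w'\|\le\|z-z'\|+\rho(x)+\rho(x')
\end{equation}
for all $x=(z,w)$ and $x'=(z',w')$.
\end{definition}

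Let $A_\rho$ be the set of $z\in V$ for which $\rho(z,w)=0$ for some $w$. By \eqref{eq:gauge} this $w$ is unique, and we put $\phi_\rho(z):=w$. For $z\notin A_\rho$ we use an inverse distance average, as in Shepard's interpolation \cite{Shep}:
\begin{equation}\label{eq:phi}
\phi_\rho(z):=\frac{\int_{\R^n}w'\,R(z,x')^{-n-2}\,dx'}{\int_{\R^n}R(z,x')^{-n-2}\,dx'},
\qquad R(z,x'):=\sqrt{\|z-z'\|^2+\rho(x')^2}.
\end{equation}

\begin{lemma}\label{lem:surface}
Let $\rho$ be a $K$-gauge.
\begin{itemize}
\item[(i)] The map $\phi_\rho$ is well defined and Lipschitz, and it is $C^1$ outside the closed set $A_\rho$.
\item[(ii)] For $x_0=(z_0,w_0)$ and $t>0$, the function $\tilde\rho:=\rho(x_0+t\,\cdot)/t$ is a $K$-gauge, and $\phi_{\tilde\rho}(z)=(\phi_\rho(z_0+tz)-w_0)/t$.
\item[(iii)] If $K$-gauges $\rho_m$ converge pointwise to $\rho$, then $\phi_{\rho_m}\to\phi_\rho$ pointwise.
\end{itemize}
\end{lemma}
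\begin{proof}
(i) Positive constants $c,C$ depend only on $n$ and $K$. By \eqref{eq:gauge},
\begin{equation}\label{eq:coercive}
\|x'-x''\|\le2\|z'-z''\|+\rho(x')+\rho(x'')\le3R(z,x')+3R(z,x'').
\end{equation}
Hence $R(z,\cdot)$ attains its minimum $\delta(z)$ at some point $x^*=(z^*,w^*)$. The function $\delta$ is $1$-Lipschitz and vanishes exactly on $A_\rho$, so $A_\rho$ is closed. From \eqref{eq:coercive} we get $\|x'-x^*\|\le6R(z,x')$, and therefore
$$
\tfrac17\big(\delta(z)+\|x'-x^*\|\big)\le R(z,x')\le(1+K)\big(\delta(z)+\|x'-x^*\|\big).
$$
For $z\notin A_\rho$ the integrals in \eqref{eq:phi} thus converge, and
$$
\int R^{-n-2}\,dx'\ge c\,\delta(z)^{-2},\qquad
\int\|w'-w^*\|\,R^{-n-2}\,dx'\le C\,\delta(z)^{-1}.
$$
It follows that $\|\phi_\rho(z)-w^*\|\le C\delta(z)$, and so
\begin{equation}\label{eq:key}
\|\phi_\rho(z)-w'\|\le C\,R(z,x')\qquad\text{for all }x'.
\end{equation}
For $z\in A_\rho$ this inequality holds by \eqref{eq:gauge}.

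Outside $A_\rho$ we may differentiate under the integral sign, since $\|\nabla_zR\|\le1$ and $R(\tilde z,\cdot)\ge R(z,\cdot)/2$ for $\|\tilde z-z\|\le\delta(z)/2$. The derivative of $\phi_\rho$ is continuous and equals
$$
-(n+2)\,\frac{\int(w'-\phi_\rho(z))(\nabla_zR)^\top R^{-n-3}\,dx'}{\int R^{-n-2}\,dx'},
$$
which is bounded by \eqref{eq:key}. If $z'\in A_\rho$, then \eqref{eq:key} with $x'=(z',\phi_\rho(z'))$ gives $\|\phi_\rho(z)-\phi_\rho(z')\|\le C\|z-z'\|$ for all $z$. These two bounds give the Lipschitz estimate on segments that miss $A_\rho$ and on segments that meet it.

(ii) This is a change of variables in \eqref{eq:phi}.

(iii) If $\rho(z,w)=0$, then $\|\phi_{\rho_m}(z)-w\|\le C\rho_m(z,w)\to0$ by \eqref{eq:key}. If $z\notin A_\rho$, the kernels $R_m(z,\cdot)$ converge locally uniformly to the positive function $R(z,\cdot)$. Together with \eqref{eq:coercive} for $x''=0$, this shows that $R_m(z,x')/(1+\|x'\|)$ is bounded away from zero for large $m$. Dominated convergence applies to both integrals.
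\end{proof}

\subsection{The Gauge of a Function}

Fix a nonlinear, positively homogeneous, $L$-Lipschitz function $g$, which serves as a model singularity. Let $V:=\Lambda(g)$ and $W:=V^\perp$.

\begin{lemma}\label{lem:eps}
There is $\eps=\eps(g)\in(0,1]$ such that for every $p=(z,w)$ with $\|w\|\ge\|z\|$ some $y$ with $\|y\|\le\|p\|$ satisfies
$$
|g(p+y)-g(p)-g(y)|\ge8\eps\|p\|.
$$
\end{lemma}
\begin{proof}
Otherwise, by homogeneity and compactness, some unit vector $p\notin V$ satisfies $g(p+y)=g(p)+g(y)$ for all $\|y\|\le1$. For small $y$ and $s$ we then have
$$
g(y+sp)=(1+s)\,g\Big(p+\frac{y}{1+s}\Big)-g(p)=g(y)+sg(p).
$$
By homogeneity this holds for all $y$ and $s$. Thus $p\in V$, a contradiction.
\end{proof}

For an $L$-Lipschitz function $F$ put
\begin{align*}
e_F(x,y)&:=\big(|F(x+y)-F(x)-g(y)|-\eps\|y\|\big)_+,\\
E(F)&:=\{x\mid e_F(x,y)=0\text{ for all }y\}.
\end{align*}
The standard cone argument behind stratification theorems (compare \cite{White,Zaj12,Luiro}) places $E(F)$ on a Lipschitz graph. We need a quantitative form of it. If $E(F)\ne\emptyset$, define
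$$
\rho_F(x):=\frac{2}{\eps^2}\,\sup_{y\ne0}\frac{e_F(x,y)^2}{\|y\|}.
$$
The square makes the contribution of distant points disappear under differentiation.

\begin{lemma}\label{lem:rho}
The function $\rho_F$ is a $K$-gauge with $K=16L^2/\eps^2$, and its zero set is $E(F)$. If $x\in E(F)$ and $h:=F'(x;\cdot)$ exists, then $0\in E(h)$ and
$$
\lim_{t\downarrow0}\rho_F(x+tv)/t=\rho_h(v)\qquad(v\in\R^n).
$$
\end{lemma}
\begin{proof}
We have $0\le e_F(x,y)\le2L\|y\|$, and $e_F$ is $2L$-Lipschitz in $x$. Hence each function $e_F(\cdot,y)^2/\|y\|$ is $8L^2$-Lipschitz and vanishes on $E(F)$. So $\rho_F$ is finite and $K$-Lipschitz, with zero set $E(F)$.

In \eqref{eq:gauge} we may assume $\|w-w'\|>\|z-z'\|$. Put $p:=x'-x$ and $\sigma:=\rho_F(x)+\rho_F(x')$, and take $y$ from Lemma~\ref{lem:eps}. Compare the three increments in
$$
F(x+p+y)-F(x)=[F(x+p)-F(x)]+[F(x'+y)-F(x')]
$$
with $g(p+y)$, $g(p)$ and $g(y)$. This gives
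\begin{align*}
8\eps\|p\|&\le4\eps\|p\|+e_F(x,p+y)+e_F(x,p)+e_F(x',y)\\
&\le4\eps\|p\|+3\eps\sqrt{\sigma\|p\|}.
\end{align*}
Thus $\|p\|\le\sigma$, which implies \eqref{eq:gauge}.

Now let $x\in E(F)$. Since $g$ is homogeneous, $0\in E(F_{x,t})$ and $\rho_{F_{x,t}}(v)=\rho_F(x+tv)/t$. Passing to the limit gives $0\in E(h)$. For $G=F_{x,t}$ and for $G=h$ we therefore have $e_G(v,y)\le2L\min\{\|y\|,\|v\|\}$, whence
$$
e_G(v,y)^2/\|y\|\le4L^2\min\{\|y\|,\|v\|^2/\|y\|\}.
$$
For fixed $v$, this is small uniformly in $t$ when $\|y\|$ is small or large. On each compact annulus, $e_{F_{x,t}}(v,\cdot)\to e_h(v,\cdot)$ uniformly. Hence the suprema converge.
\end{proof}

Write $\phi_F:=\phi_{\rho_F}$, and let $M(F)\supset E(F)$ be its graph. The next statement says that the tangent cone of the surface of $F$ is the surface of the directional derivative of $F$.

\begin{prop}\label{prop:commute}
Let $x=(z,w)\in E(F)$, and suppose that $h:=F'(x;\cdot)$ exists. Then
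\begin{itemize}
\item[(i)] $\phi_F'(z;\cdot)=\phi_h$, that is, $T_xM(F)=M(h)$;
\item[(ii)] $M(h)+\Lambda(h)=M(h)$; in particular $\dim\Lambda(h)\le\dim V$, and $M(h)=\Lambda(h)$ in the case of equality;
\item[(iii)] if $F$ has depth $j$ at $x$, then $\phi_F$ has depth $j$ at $z$.
\end{itemize}
\end{prop}
\begin{proof}
(i) By Lemma~\ref{lem:surface}(ii), $(\phi_F)_{z,t}$ is the map associated with the gauge $\rho_F(x+t\,\cdot)/t$. Apply Lemmas~\ref{lem:rho} and~\ref{lem:surface}(iii).

(ii) The increments of $h$, and hence $\rho_h$, are invariant under translations by $\Lambda(h)$. By Lemma~\ref{lem:surface}(ii), so is $M(h)$. As $0\in M(h)$, the subspace $\Lambda(h)$ lies in this graph over $V$, and the remaining claims follow.

(iii) We use induction on $j$, for all $F$ and $x$ at once; the case $j=0$ is trivial. If $F$ has depth $j+1$ at $x$, then $h$ has depth $j$ everywhere. By the induction hypothesis, $\phi_h$ has depth $j$ at the points of $A_{\rho_h}$. It is differentiable at all other points. By (i), $\phi_F$ has depth $j+1$ at $z$.
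\end{proof}

\subsection{The Stratification Theorem and Its Converse}

\begin{definition}\label{def:strat}
Let a subspace $U(x)\subset\R^n$ be given for each $x\in\R^n$. A \emph{stratification} of $U$ is a countable family of directionally differentiable surfaces $M_i$ and closed sets $E_i\subset M_i$, not necessarily disjoint, such that
\begin{itemize}
\item[(a)] $T_xM_i+U(x)=T_xM_i$ whenever $x\in E_i$;
\item[(b)] if $U(x)\ne\R^n$, there is an $i$ with $x\in E_i$ and $T_xM_i=U(x)$.
\end{itemize}
\end{definition}

For a stratification of $U_f$ these conditions give
\begin{equation}\label{eq:strata}
\Sigma_k(f)=\bigcup\{E_i\mid\dim M_i\le k\}.
\end{equation}

\begin{theorem}\label{thm:strat}
Let $f:\R^n\to\R$ be locally Lipschitz and directionally differentiable. Then $U_f$ has a stratification in which $M_i$ is smooth outside $E_i$. Moreover, whenever $f$ is directed subdifferentiable at $x\in E_i$,
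\begin{itemize}
\item[(i)] $M_i$ is directed subdifferentiable at $x$;
\item[(ii)] every limit of $(x_m-x)/t_m$ with $x_m\in E_i$ and $t_m\downarrow0$ belongs to $\Sigma_k(f'(x;\cdot))$, where $k=\dim M_i$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to secure (b) at the points $x$ of a closed ball $B$ at which $\dim U_f(x)$ has a fixed value $k<n$, using sets $E_i\subset B$. After multiplying $f$ by a smooth cutoff equal to $1$ near $B$, we may assume that $f$ is $(L-1)$-Lipschitz.

The derivatives $f'(x;\cdot)$ at these points form a subset $H$ of the separable space $C(S_{n-1})$. Countably many open balls with centres $g\in H$ and radii $\eps(g)/2$ cover $H$. Hence each of our points lies in one of the countably many compact sets
$$
\big\{x\in B\ \big|\ |f(x+y)-f(x)-g(y)|\le\tfrac{\eps}{2}\|y\|\ \text{ for }\|y\|\le r\big\},
$$
where $g$ is one of the centres, $\eps=\eps(g)$ and $r>0$ is rational. Write each of these sets as a finite union of nonempty compact sets of diameter at most $\eps r/(16L)$. These are the sets $E_i$.

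Fix one of them, say $E$, and a point $x_0\in E$. Let $\chi:\R^n\to[0,1]$ be $(2/r)$-Lipschitz, equal to $1$ within distance $r/2$ of $x_0$ and to $0$ beyond distance $r$. Put
$$
F:=\chi f+(1-\chi)\big(f(x_0)+g(\cdot-x_0)\big).
$$
Then $F=f$ near $E$, and $\|\nabla F\|\le L-1+\eps\le L$ almost everywhere. Also
$$
|F(x_0+y)-F(x_0)-g(y)|\le\tfrac\eps2\|y\|\qquad(y\in\R^n).
$$
Let $x\in E$. For $\|y\|\le r/4$ we have $e_F(x,y)=0$, because $F=f$ at $x$ and at $x+y$. For $\|y\|>r/4$,
$$
|F(x+y)-F(x)-g(y)|\le\tfrac\eps2\|y\|+2L\|x-x_0\|\le\eps\|y\|.
$$
Thus $E\subset E(F)$. Smooth $\phi_F$ outside the projection of $E$ to $V=\Lambda(g)$, and let $M$ be the graph of the resulting map. It has dimension $k$. Proposition~\ref{prop:commute} and Lemma~\ref{lem:depth} give (a), (b) and (i).

In (ii), we have $(x_m-x)/t_m\in E(F_{x,t_m})$. The limit $v$ therefore lies in $E(h)$, where $h=f'(x;\cdot)$. Proposition~\ref{prop:commute}(ii), applied to $h$ at $v$, gives $\dim U_h(v)\le k$.
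\end{proof}

There are no further restrictions on the singularities.

\begin{theorem}\label{thm:char}
\begin{itemize}
\item[(i)] A field of subspaces $U$ equals $U_f$ for some locally Lipschitz directed subdifferentiable $f$ iff it has a stratification by directed subdifferentiable surfaces.
\item[(ii)] Let $0\le k<n$. A set $S$ equals $\Sigma_k(f)$ for some such $f$ iff it is an $F_\sigma$ set covered by countably many $k$-dimensional directed subdifferentiable surfaces. In that case $f$ can be chosen Lipschitz and differentiable outside $S$.
\end{itemize}
Both statements also hold with ``directionally differentiable'' in place of ``directed subdifferentiable'' throughout.
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:strat} and \eqref{eq:strata}.

Conversely, let nonempty closed sets $E_i\subset M_i$ be given, where $M_i$ is the graph of $\phi_i$. In the coordinates of $M_i$, smooth the function $\|w-\phi_i(z)\|$ outside $E_i$, and call the result $u_i$. Choose $c_i>0$ with $\sum_ic_i\Lip u_i<\infty$, and put $f:=\sum_ic_i(u_i-u_i(0))$. By Lemma~\ref{lem:calc}, $f$ has the required regularity. Up to a linear function, $f'(x;\cdot)$ equals
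$$
h:=\sum_{i:\,x\in E_i}c_i\,u_i'(x;\cdot),\qquad u_i'(x;(v,\omega))=\|\omega-\phi_i'(z;v)\|.
$$
In particular, $f$ is differentiable outside $\bigcup_iE_i$. As $h\ge0$, it vanishes on $\Lambda(h)$, and so does each summand. Hence
\begin{equation}\label{eq:upper}
U_f(x)\subset T_xM_i\qquad\text{whenever }x\in E_i.
\end{equation}
For (ii), write $S=\bigcup_iE_i$ with $\dim M_i=k$. Then \eqref{eq:upper} gives $\Sigma_k(f)=S$. For (i), use the given stratification. By (a), each summand of $h$ is invariant under translations by $U(x)$, so $U(x)\subset U_f(x)$. The reverse inclusion follows from (b) and \eqref{eq:upper}.
\end{proof}

\section{The Reach of the Extended Directed Subdifferential}\label{sec:ext}

Let $n\ge2$. We now determine where a directed subdifferentiable function can fail to be QD, and where a directionally differentiable function can fail to be directed subdifferentiable. One construction serves both purposes.

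\subsection{Prescribing the Derivative across a Surface}

We start from the sawtooth example of \cite{BFR} and switch its teeth on and off individually. Let $I_j=[\alpha_j,\beta_j]\subset[0,1]$ be countably many intervals with disjoint interiors. For an index set $J$ and $(a,b)\in\R^2$ put
$$
\theta_j(a,b):=\big(\min\{a-\alpha_jb,\ \beta_jb-a\}\big)_+,\qquad
\theta_J:=\sum_{j\in J}\theta_j,\qquad\tau_J:=\theta_J(\cdot,1).
$$
At each point at most one $\theta_j$ is positive, and $\theta_j(p)\le|I_j|\,\|p\|$. Thus $\theta_J$ is positively homogeneous and $\sqrt2$-Lipschitz. It vanishes outside $\{0\le a\le b\}$ and equals $b\,\tau_J(a/b)$ for $b>0$. Consequently, $\theta_J$ is directed subdifferentiable at $0$, and then everywhere, iff $\tau_J$ has one-sided derivatives everywhere.

For a surface $M_i$ of dimension at most $n-2$, let $P_i(z,w)\in\R^2$ consist of the first two coordinates of $w-\phi_i(z)$ in an orthonormal basis.

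\begin{prop}\label{prop:switch}
Let $M_1,M_2,\dots$ be directionally differentiable surfaces of dimension at most $n-2$. For each index $j$ let $D_j\subset\R^n$ be a difference of two closed sets, and put $J(x):=\{j\mid x\in D_j\}$. There are numbers $c_i>0$ and a Lipschitz function $f$, differentiable outside $\bigcup_iM_i$, such that
\begin{equation}\label{eq:switch}
f'(x;\cdot)=c_i\,\theta_{J(x)}\circ P_i'(x;\cdot)+\text{a linear function}
\end{equation}
whenever $i$ is the first index with $x\in M_i$.
\end{prop}
\begin{proof}
Fix $i$, and write $D_j\setminus\bigcup_{m<i}M_m=C_j\setminus C_j'$ with closed sets $C_j'\subset C_j$. Let $q_C:=\min\{1,\dist(\cdot,C)^2\}$, with $q_\emptyset:=1$, and
$$
u:=\sum_j\Big[(\theta_j\circ P_i-q_{C_j})_+-(\theta_j\circ P_i-q_{C_j'})_+\Big].
$$
The $j$th term lies between $0$ and $\theta_j\circ P_i$. Hence $u$ is the supremum of these uniformly Lipschitz terms, and is Lipschitz.

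Let $x\in M_i$, so that $P_i(x)=0$. The function $(\theta_j\circ P_i-q_C)_+$ vanishes near $x$ if $x\notin C$. If $x\in C$, its value at $y$ differs from $\theta_j(P_i(y))$ by at most $\|y-x\|^2$. For any $\eta>0$, all but finitely many $j$ satisfy $|I_j|<\eta$, and these indices together contribute at most $\eta\|P_i(y)\|$. Therefore
$$
u(y)=\theta_J(P_i(y))+o(\|y-x\|),\qquad J:=\{j\mid x\in C_j\setminus C_j'\},
$$
and $u'(x;\cdot)=\theta_J\circ P_i'(x;\cdot)$. Here $J=J(x)$ if $i$ is the first index with $x\in M_i$, and $J=\emptyset$ otherwise.

Smooth $u$ outside $M_i$ to obtain $u_i$, and put $f:=\sum_ic_i(u_i-u_i(0))$ with $\sum_ic_i\Lip u_i<\infty$. At any $x$, all terms are differentiable, except possibly the one with the first index for which $x\in M_i$. Lemma~\ref{lem:calc}(ii) completes the proof.
\end{proof}

On the plane of the two chosen coordinates, $P_i'(x;\cdot)$ is the identity. The restriction of \eqref{eq:switch} to that plane is thus $c_i\theta_{J(x)}$ plus a linear function.

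\subsection{Points without a Quasidifferential}

Let $N(f)$ be the set of points at which $f$ is not QD.

\begin{theorem}\label{thm:qd}
\begin{itemize}
\item[(i)] If $f$ is locally Lipschitz and directed subdifferentiable, then $N(f)$ is an $F_{\sigma\delta}$ set covered by countably many directed subdifferentiable surfaces of dimension $n-2$.
\item[(ii)] Let an $F_{\sigma\delta}$ set $N$ be covered by countably many such surfaces, each of which is QD at its points outside $N$. Then $N=N(f)$ for some Lipschitz directed subdifferentiable $f$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Remark~\ref{rem:codim1}, $N(f)\subset\Sigma_{n-2}(f)$, and Theorem~\ref{thm:char} gives the covering. The differences of two $m$-Lipschitz sublinear functions form a compact set $B_m\subset C(S_{n-1})$. The number
$$
d_m(x):=\dist(f'(x;\cdot),B_m)=\lim_{p\to\infty}\dist(f_{x,1/p},B_m)
$$
is a pointwise limit of continuous functions of $x$. So $\{d_m>0\}$ is $F_\sigma$, and $N(f)=\bigcap_m\{d_m>0\}$.

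(ii) Write $N$ as the intersection of a decreasing sequence of $F_\sigma$ sets. Split each of them into countably many disjoint differences of closed sets, and list all these pieces as $D_1,D_2,\dots$ Then $J(x)$ is infinite iff $x\in N$. Apply Proposition~\ref{prop:switch} with $I_j=[1/(j+1),1/j]$.

Every $\tau_J$ is locally piecewise affine away from $0$ and satisfies $0\le\tau_J(a)\le a^2$. So it has one-sided derivatives everywhere, and $f$ is directed subdifferentiable by \eqref{eq:switch}. If $x\in N$, the slope of $\tau_{J(x)}$ alternates between $1$ and $-1$ infinitely often on $[0,1]$. Then $\tau_{J(x)}$ is not DC, and neither is $f'(x;\cdot)$. If $x\notin N$, then either $f$ is differentiable at $x$, or \eqref{eq:switch} is obtained from differences of sublinear functions by finitely many linear combinations, maxima and minima. In both cases $f$ is QD at $x$.
\end{proof}

\begin{corollary}\label{cor:qd}
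A subset of $\R^n$ is contained in $N(f)$ for some locally Lipschitz directed subdifferentiable $f$ iff it is covered by countably many directed subdifferentiable surfaces of dimension $n-2$.

For $n=2$ the sets $N(f)$ are exactly the countable sets. For $n=3$ they are exactly the $F_{\sigma\delta}$ sets covered by countably many one-dimensional Lipschitz graphs with one-sided tangents everywhere.
\end{corollary}
\begin{proof}
For the first claim apply Theorem~\ref{thm:qd}(ii) to the union of the surfaces. For the others, note that a directionally differentiable surface of dimension at most one is QD.
\end{proof}

\subsection{Points without a Directed Subdifferential}

\begin{theorem}\label{thm:domain}
For $N\subset\R^n$ the following are equivalent.
\begin{itemize}
\item[(i)] Some locally Lipschitz directionally differentiable function is directed subdifferentiable exactly at the points outside $N$.
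\item[(ii)] $N$ is an analytic (Souslin) set covered by countably many directionally differentiable surfaces of dimension at most $n-2$, each of which is directed subdifferentiable at its points outside $N$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). The covering follows from Remark~\ref{rem:codim1} and Theorem~\ref{thm:strat}. The locally Lipschitz functions form a Borel subset of $C(\R^n)$. Among them, the set of pairs $(h,y)$ for which $h'(y;\cdot)$ exists is Borel, and $(h,y)\mapsto h'(y;\cdot)$ is Borel on it, being the limit of $h_{y,t}$ along rational $t\downarrow0$. Hence the set of $(x,y_1,\dots,y_j)$ for which our function can be differentiated successively at $x,y_1,\dots,y_j$ is Borel. By Lemma~\ref{lem:depth}, $N$ is the union over $j$ of the projections of the complements of these sets. So $N$ is analytic.

(ii)$\Rightarrow$(i). We adapt the coding of trees used to prove Mazurkiewicz's theorem on differentiable functions \cite[Theorem~33.9]{Kec}. By \cite[Theorem~25.7]{Kec} there are closed sets $D_s$, indexed by the finite sequences $s$ of positive integers and decreasing under extension of $s$, such that $x\in N$ iff the tree $J(x)=\{s\mid x\in D_s\}$ has an infinite branch. Put $Q_\emptyset:=[0,1]$. Given $Q_s=[a,a+\lambda]$, put
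$$
I_s:=[a+\lambda/2,\ a+\lambda],\qquad Q_{(s,m)}:=a+\lambda\,[4^{-m},\ 4^{-m}+8^{-m}]\quad(m\ge1).
$$
The intervals $I_s$ are pairwise disjoint. We claim that, for a tree $J$, the function $\tau_J$ has one-sided derivatives everywhere iff $J$ has no infinite branch.

Along an infinite branch the intervals $Q_s$ shrink to a point $a^*$ with $\tau_J(a^*)=0$. For each $s$ on the branch, the right difference quotient at $a^*$ is $0$ at the endpoints of $I_s$ and at least $1/3$ at its midpoint. So the right derivative does not exist.

Suppose that $J\ne\emptyset$ has no infinite branch, and let $a^*\in[0,1]$. Take the longest $s\in J$ with $a^*\in Q_s$. Near $a^*$, the function $\tau_J$ is the tent over $I_s$ plus terms supported in the intervals $Q_{(s,m)}$ with $(s,m)\in J$, none of which contains $a^*$. These terms vanish near $a^*$, unless $a^*$ is the left endpoint of $Q_s$. In that case their sum at $a\in Q_{(s,m)}$ is at most $2^{-m}|a-a^*|$, so it has derivative $0$ at $a^*$. This proves the claim.

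Now take $f$ from Proposition~\ref{prop:switch}. By \eqref{eq:switch} and Lemma~\ref{lem:calc}(i), it is directed subdifferentiable at every $x\notin N$. For $x\in N$ it is not, since the restriction of $f'(x;\cdot)$ to a plane is $c_i\theta_{J(x)}$ plus a linear function.
\end{proof}

The last condition in (ii) is automatic for $n\le3$. For $n\ge3$ every analytic subset of a line satisfies (ii). Hence the domain of $\dd f$ need not be a Borel set, even when $f$ is Lipschitz and directionally differentiable everywhere.

\subsection{The Class of Surfaces}

We first show that Lipschitz surfaces, even with tangents outside a countable set, form too large a class.

\begin{exam}\label{ex:lip}
Let $\kappa(t):=t\sin\log|t|$ with $\kappa(0):=0$, and let $(q_i)$ enumerate the rationals. The function
$$
\psi(t):=\sum_i2^{-i}\big(\kappa(t-q_i)-\kappa(-q_i)\big)
$$
is Lipschitz and differentiable at every irrational point. At each $q_i$ its right difference quotients have a nondegenerate interval of limit points.

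Every locally Lipschitz directionally differentiable function on $\R^2$ is differentiable at some point of the graph of $\psi$. Otherwise, by Theorem~\ref{thm:strat} and Baire's theorem, an arc of the graph would lie on a single $M_i$. All limiting secant directions at a point $x$ of this arc would lie in $T_xM_i$, which consists of at most two rays. This fails over the rational points.
\end{exam}

On the other hand, QD surfaces, and hence $C^1$ and DC surfaces, form too small a class.

\begin{exam}\label{ex:qd}
Let $\gamma$ be a $2\pi$-periodic $C^1$ function with nowhere differentiable derivative, and put $\zeta(r\cos\alpha,r\sin\alpha):=r\gamma(\alpha)$. This function is Lipschitz and directed subdifferentiable. It is not DC on any disc, because its derivative along a nonradial segment is nowhere differentiable. For a dense sequence of distinct points $q_i\in\R^2$, let $M\subset\R^3\subset\R^4$ be the graph of
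$$
\psi(z):=\sum_i2^{-i}\big(\zeta(z-q_i)-\zeta(-q_i)\big).
$$
It is a directed subdifferentiable surface. Let $Z$ be the set of its points over the $q_i$.

(i) For $x\in Z$, the cone $T_xM$ cannot be covered by countably many two-dimensional DC surfaces. Indeed, it is the graph of $2^{-i}\zeta$ plus a linear function. By Baire's theorem, its part over some open disc $O$ would lie on the graph of one DC map $\phi:V\to W$. Passing from one parametrization to the other gives a bi-Lipschitz map $G:O\to V$. Its image is open by invariance of domain, and $G^{-1}$ is the restriction of a DC map. A locally Lipschitz inverse of a locally DC bijection between open subsets of Euclidean spaces is locally DC \cite[Theorem~5.2]{VZ}, and so are compositions of locally DC maps \cite{Har}. Thus $G$, $\phi\circ G$ and $\zeta$ would be locally DC on $O$, a contradiction.

(ii) By Theorem~\ref{thm:char}, $M$ is the set of nondifferentiability of a directed subdifferentiable function on $\R^3$. It cannot be covered by countably many two-dimensional QD surfaces. One of them would contain a relatively open part of $M$, and at a point $x\in Z$ of that part its tangent cone would be a DC surface containing $T_xM$.

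(iii) In $\R^4$, the $G_\delta$ set $M\setminus Z$ satisfies the conditions in Theorem~\ref{thm:qd}(i), but it is not equal to $N(f)$ for any locally Lipschitz directed subdifferentiable $f$. If it were, then by \eqref{eq:strata} and Baire's theorem a relatively open part of $M$ would lie in some $E_i$ with $\dim M_i\le2$. At a point $x\in Z$ of that part, Theorem~\ref{thm:strat}(ii) would give $T_xM\subset\Sigma_2(f'(x;\cdot))$. Since $f'(x;\cdot)$ is DC, Theorem~\ref{thm:zaj} would contradict (i). So the description of the sets $N(f)$ for $n\le3$ in Corollary~\ref{cor:qd} does not carry over to $n=4$.
\end{exam}

\section{Conclusions}

Locally Lipschitz directed subdifferentiable functions are singular along surfaces of their own class, as DC and definable functions are. This determines their singular sets and their fields of lineality spaces in every dimension. It also gives the exact size of the set on which the directed subdifferential goes beyond the quasidifferential, and it characterizes the domain of the directed subdifferential of a directionally differentiable function.

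One finer point is left open. For $n\ge4$ we know which sets are contained in some $N(f)$, but not which sets are equal to one. We do not know whether the sufficient condition of Theorem~\ref{thm:qd}(ii) is necessary; Example~\ref{ex:qd}(iii) shows that some additional condition is.

\end{document}
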